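# A Converse to Compressed Least-Squares Regression for Noisy, Distribution-Free Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Maillard and Munos bounded the excess risk of Compressed Least-Squares Regression (CLSR) in terms of a product: the norm of the coefficients times the norm of the features. We prove a converse. Let $\mathcal F$ be a uniformly bounded class on a countable domain, observed with nondegenerate noise, and let $B(\varepsilon)$ be the smallest such product over feature maps that approximate $\mathcal F$ uniformly within $\varepsilon$.

Consider any method that chooses a possibly random feature map before seeing the data, with no bound on its dimension or norm, and returns a predictor satisfying a weak stationarity condition. Least squares, ridge regression, early-stopped gradient descent and principal component regression satisfy this condition however they are tuned. Suppose the method reaches excess risk $\varepsilon^2$ from $K$ samples under every input distribution, with $\varepsilon$ small relative to the noise and $K$ above an absolute constant. We show that $B(3\varepsilon)^2=O(K/\varepsilon)$. Hence these methods learn exactly the classes for which $B(\varepsilon)$ is always finite, and CLSR learns all of them. For a fixed kernel and spectral estimators tuned independently of the noise, $B$ also determines which rates $K^{-\beta}$, $\beta\le1/2$, are achievable, up to logarithms.

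In particular, no such method learns thresholds on an interval, and halfspaces on $\{0,1\}^d$ require $2^{\Omega(d)}$ samples at a small constant accuracy.

## 1 Problem setting

Let $\mathcal X$ be a countable set and $\mathcal F$ a class of functions $\mathcal X\to[-L,L]$. Lower bounds for other domains follow by restriction to a countable subset. We observe $K$ independent pairs $(x_k,y_k)$, where $x_k\sim P$ and $y_k=f^*(x_k)+\eta_k$ for some $f^*\in\mathcal F$. The conditional law of $\eta_k$ is a fixed function of $(f^*,x_k)$ and satisfies, for some $\sigma>0$,

$$\mathbb E\eta_k=0,\qquad \mathbb E\eta_k^2\le\sigma^2,\qquad \mathbb P(|\eta_k|\ge\sigma/2)\ge1/2. \tag{1}$$

Gaussian noise is one example. Labels in $\{-1,1\}$ flipped with probability $1/4$ are another.

A feature map $\varphi:\mathcal X\to\ell_2$ defines predictors $f_\alpha=\alpha\cdot\varphi$, with empirical error

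$$L_K(\alpha)\overset{\rm def}=\frac1K\sum_{k=1}^K[y_k-f_\alpha(x_k)]^2 .$$

Every positive semidefinite kernel on $\mathcal X$ comes from such a map. We measure an estimator $\widehat f$ by its **worst-case excess risk**

$$R_K\overset{\rm def}=\sup_{f^*\in\mathcal F}\ \sup_P\ \mathbb E\|\widehat f-f^*\|_P^2 .$$

**Notations:** *$\|\cdot\|_P$ is the $L_2(P)$ norm and $\|\cdot\|$ the Euclidean norm. We write $\Sigma_P=\mathbb E_P[\varphi(x)\varphi(x)^T]$, $\widehat\Sigma$ for its empirical version, $\dagger$ for the pseudo-inverse, and $\bar L^2=L^2+\sigma^2$.*

When there are more features than data, two strategies are available.

- **Regularization in the initial domain.** One keeps all the features and uses a penalty or early stopping. The amount of regularization may adapt to the data.
- **Compression.** One runs least squares on $M$ Gaussian combinations of the features, drawn independently of the data. This is CLSR [14].

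The guarantee of [14] is governed by the factor $\|\alpha\|(\mathbb E\|\varphi(x)\|^2)^{1/2}$, and that paper ends by asking for further settings in which the factor is small. Taking the worst $P$ and the best features gives

$$B(\varepsilon)\overset{\rm def}=\inf\Big\{\sup_{f\in\mathcal F}\|\alpha_f\|\,\sup_x\|\varphi(x)\|\ :\ |f(x)-\alpha_f\cdot\varphi(x)|\le\varepsilon\ \text{ for all } f\in\mathcal F,\ x\in\mathcal X\Big\}. \tag{2}$$

A small factor is sufficient for learning, but it is not clear that it is necessary. A well-tuned kernel method can learn functions whose norm is huge or infinite, and its regularization acts along the eigenvectors of $\widehat\Sigma$, which adapt to $P$. It might therefore learn classes that are out of reach of compression.

To formulate the question, we call **kernel method** any procedure that first draws $\varphi$ independently of $(f^*,P)$ and of the data, and then returns $f_{\widehat\alpha}$. The law of $\varphi$ may depend on $\mathcal F$ and $K$. The rule for $\widehat\alpha$ is arbitrary and may even use $f^*$ and $P$. The method is **$D$-stationary** if, almost surely,

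$$\|\widehat\alpha\|\;\|\nabla L_K(\widehat\alpha)\|\le D\,L_K(0). \tag{3}$$

This condition is invariant under rescaling of $\varphi$ and imposes no bound on $\|\widehat\alpha\|$. The usual algorithms satisfy it with $D=2$ (Proposition 1).

**Our contribution:** Our main result (Theorem 1) is that a stationary kernel method needs a number of samples at least proportional to $B^2$, at any fixed and sufficiently small accuracy. Ridge regression gives a matching upper bound, up to a constant factor in the accuracy. This characterizes the classes that stationary kernel methods learn, and shows that CLSR learns each of them (Corollary 1). It also gives lower bounds for classes as simple as thresholds (Corollary 2).

For a fixed kernel and spectral estimators tuned independently of the noise, Theorem 2 shows that the bound of [14], optimized over the features, has the right exponent for all rates up to $K^{-1/2}$.

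**Related works:** The standard lower bounds that apply to every kernel fix one distribution. They then use either the linearity of the estimator [4] or the fact that its output lies in a $K$-dimensional space [8, 10]. Dimension arguments cannot detect the obstruction studied here (Section 4.1).

The quantity (2) is the approximate $\gamma_2$ norm of the matrix $(f(x))$. It is closely related to margin complexity, for which strong lower bounds are known [3, 6, 13, 18]. Those bounds show that norm-based *guarantees* fail, but they do not bound the sample size.

The closest work is by Kamath, Montasser and Srebro [10, Section 3.3]. They bound sample sizes from below by a distribution-dependent dimension, and ask whether distribution-independent dimension and norm complexities are necessary as well. Their question concerns noiseless data. Theorem 1 answers its noisy, squared-loss counterpart.

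Feldman [5] and Karchmer and Malach [11] derive linear representations from distribution-free learnability for algorithms that see expectations or gradients with limited precision. We make no precision assumption. The cost of fitting noise has been used for particular kernels, for instance in [15]. Our proof applies it through ridge leverage scores [1].

## 2 Kernel regression in the initial domain

A **spectral estimator** [2] has the form $\widehat\alpha=q(\widehat\Sigma)\widehat\Sigma^\dagger\frac1K\sum_ky_k\varphi(x_k)$. We require that for some $\lambda>0$ and every positive eigenvalue $t$ of $\widehat\Sigma$,

$$0\le q(t)\le1,\qquad q(t)^2\le t/\lambda,\qquad(1-q(t))^2\le\lambda/t. \tag{4}$$

Ridge regression has $q(t)=t/(t+\lambda)$, and principal component regression has $q(t)=\mathbf 1\{t\ge\lambda\}$. Running $T$ gradient steps of size $\gamma\le1/\|\widehat\Sigma\|$ on $L_K/2$, from the origin, gives $q(t)=1-(1-\gamma t)^T$ and $\lambda=1/(\gamma T)$.

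**Proposition 1** *Every minimizer of $L_K$ satisfies (3) with $D=0$. Every spectral estimator satisfies (3) with $D=2$, even when $q$ and $\lambda$ depend arbitrarily on the data.*

**Proof:** The first claim is immediate. For the second, write $\frac1K\sum_ky_k\varphi(x_k)=\sum_i\sqrt{t_i}\,c_iv_i$, where $(t_i,v_i)$ are the eigenpairs of $\widehat\Sigma$ with $t_i>0$, and $\sum_ic_i^2\le L_K(0)$. Then $\|\widehat\alpha\|^2=\sum_iq(t_i)^2c_i^2/t_i\le L_K(0)/\lambda$, and $\|\nabla L_K(\widehat\alpha)\|^2=4\sum_i(1-q(t_i))^2t_ic_i^2\le4\lambda L_K(0)$. □

The sufficiency of a small factor is known [9, 14, 19]. We use it in the following form (proof in Appendix A).

**Proposition 2** *Suppose $\sup_x\|\varphi(x)\|\le1$, $\|\alpha\|\le b$ and $\sup_x|f^*(x)-f_\alpha(x)|\le\varepsilon$. Then CLSR, truncated to $[-L,L]$, has expected excess risk at most*

$$8\varepsilon^2+\frac{16b^2}M+c'\max\{\sigma^2,L^2\}\frac{M(1+\log K)}K ,$$

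*where $c'$ is an absolute constant. Ridge regression with $\lambda=\max\{1,\sigma\sqrt K/b\}/K$ has expected excess risk at most $4\varepsilon^2+7\sigma b/\sqrt K+4b^2/K$.*

### 2.1 A small factor is necessary

**Theorem 1** *There are absolute constants $C$ and $K_0$ such that the following holds. Assume (1), $K\ge K_0$ and $0<\varepsilon\le\sigma/3000$. If some $D$-stationary kernel method has $R_K\le\varepsilon^2$, then*

$$B(3\varepsilon)^2\le C(1+D)^2\,\frac{\bar L^4}{\sigma^2}\,\frac L\varepsilon\,K. \tag{5}$$

Two aspects of this statement matter for its use.

- Nothing in (5) depends on the dimension, norm or spectrum of the method's features. Random features and random tangent kernels are covered.
- The features that realize $B(3\varepsilon)$ are built in the proof. In general they differ from those of the method.

For a finite matrix $G$, let $\gamma_2(G)$ be the least value of $\max_f\|a_f\|\max_x\|b_x\|$ over factorizations $G(f,x)=a_f\cdot b_x$. This is a norm. If $G_1$ and $G_2$ are supported on disjoint sets of rows, or on disjoint sets of columns, concatenating their factorizations gives

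$$\gamma_2(G_1+G_2)^2\le\gamma_2(G_1)^2+\gamma_2(G_2)^2. \tag{6}$$

To bound $B$, it suffices to treat finite $\mathcal F$ and $\mathcal X$. Indeed, $B(\varepsilon)\le b$ holds if there are a kernel $\kappa$ with $|\kappa|\le1$ and functions $g_f$ with $|g_f-f|\le\varepsilon$ such that every $b^2\kappa-g_fg_f^T$ is positive semidefinite. These are closed conditions on a product of compact intervals, so Tychonoff's theorem applies.

For finite $\mathcal F$ and $\mathcal X$, the following lemma is the main step.

**Lemma 1** *Under the assumptions of Theorem 1, let $b_0=C_0(1+D)\bar L^2\sqrt K/\sigma$, where $C_0$ is a suitable absolute constant. For every probability $\mu$ on $\mathcal F\times\mathcal X$, there are a rectangle $\mathcal F'\times\mathcal X'$ of mass at least $3/4$ and a matrix $G$ supported on it such that*

$$\gamma_2(G)\le b_0,\qquad\sum_{(f,x)\in\mathcal F'\times\mathcal X'}\mu(f,x)\,[G(f,x)-f(x)]^2\le6\varepsilon^2 .$$

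The idea is to find a norm scale at which a constant fraction of the labels can be fitted individually. An accurate predictor does not fit their noise, so its gradient is large at that scale. Condition (3) then bounds its norm.

**Proof:** Let $\nu$ be the marginal of $\mu$ on $\mathcal X$, and $\mu_f$ the conditional law of $x$ given $f$.

*Step 1: the scale.* Set $\Gamma=(640000\,\bar L/\sigma)^2(1+D)K$. For a given $\varphi$ and $\rho\ge0$, define the Hilbert seminorm

$$N_\rho(\alpha)^2=\Gamma\|f_\alpha\|_\nu^2+\rho\|\alpha\|^2 .$$

Let $\rho(x)$ be the least $\rho\ge0$ such that $|f_\alpha(x)|\le N_\rho(\alpha)$ for all $\alpha$. It is at most $\|\varphi(x)\|^2$. Let $\rho_*$ be the least $r$ with $\nu\{x:\rho(x)\le r\}\ge0.95$, and put

$$\mathcal X'=\{x:\rho(x)\le\rho_*\},\qquad\mathcal Z=\{x:\rho(x)\ge\rho_*\}.$$

Then $\nu(\mathcal X')\ge0.95$ and $\nu(\mathcal Z)\ge0.05$. If $\rho_*>0$, every $z\in\mathcal Z$ violates the defining inequality at $\rho_*/2$. So there is a vector $a_z$ with

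$$f_{a_z}(z)=1,\qquad\|f_{a_z}\|_\nu^2\le1/\Gamma,\qquad\|a_z\|^2\le2/\rho_*. \tag{7}$$

*Step 2: the input distribution.* Independently of $\varphi$, draw $f$ from the marginal of $\mu$ on $\mathcal F$. Independently of both, draw $z_1,\dots,z_K$ i.i.d. from $\nu$. Run the method with target $f$ and

$$P=\frac13\Big(\mu_f+\nu+\frac1K\sum_{i=1}^K\delta_{z_i}\Big).$$

Since $(f,P)$ is independent of $\varphi$, we have $\mathbb E\|f_{\widehat\alpha}-f\|_P^2\le\varepsilon^2$. Also $\mathbb EL_K(0)\le\bar L^2$. By Markov's inequality, with probability at least $0.98$,

$$\|f_{\widehat\alpha}-f\|_P^2\le100\varepsilon^2,\qquad L_K(0)\le100\bar L^2. \tag{8}$$

On this event $\|f_{\widehat\alpha}\|_\nu\le L+\sqrt{300}\,\varepsilon\le2\bar L$. We claim that

$$\mathbb P\big(N_{\rho_*}(\widehat\alpha)\le b_0\big)\ge0.95. \tag{9}$$

It remains to control $\rho_*\|\widehat\alpha\|^2$, so in Steps 3 and 4 we condition on a $\varphi$ for which $\rho_*>0$.

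*Step 3: a direction that fits the noise.* Generate each $x_k$ by first choosing its source among $\mu_f$, $\nu$ and the indices $1,\dots,K$. Let $I_0$ be the set of $k$ whose source is an index chosen by no other sample, and let $I=\{k\in I_0:x_k\in\mathcal Z\}$.

We have $\mathbb E|I_0|=\frac K3(1-\frac1{3K})^{K-1}\ge2K/9$, and changing one source changes $|I_0|$ by at most $2$. Given the sources and $f$, the events $\{x_k\in\mathcal Z,\ |\eta_k|\ge\sigma/2\}$, $k\in I_0$, are independent and have probability at least $1/40$. By the inequalities of McDiarmid and Hoeffding, for $K\ge K_0$ at least $K/400$ of them occur, with probability at least $0.99$. In that case

$$S\overset{\rm def}=\sum_{k\in I}\eta_k^2\ge\frac{\sigma^2K}{1600}. \tag{10}$$

Define $a=\sum_{k\in I}\eta_ka_{x_k}$. Its values on the sample are

$$f_a(x_l)=\eta_l\mathbf 1\{l\in I\}+v_l,\qquad v_l=\sum_{k\in I\setminus\{l\}}\eta_kf_{a_{x_k}}(x_l).$$

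Given the sources, and averaging over $f$, the points $x_k$ and $x_l$ are independent with law $\nu$ whenever $k\in I_0$ and $l\ne k$. Given $f$, the sources and the inputs, the noises are independent and centered. Hence (7) gives $\mathbb E\|v\|^2\le\sigma^2K^2/\Gamma$ and $\mathbb E\|a\|^2\le2\sigma^2K/\rho_*$. With probability at least $0.98$,

$$\|v\|^2\le100\sigma^2K^2/\Gamma,\qquad\|a\|^2\le200\sigma^2K/\rho_*. \tag{11}$$

*Step 4: the gradient is large.* Assume (8), (10) and (11). Write $e_l=f_{\widehat\alpha}(x_l)-f(x_l)$, and let $r_l=\eta_l-e_l$ be the residuals. The elements of $I$ have distinct sources, each of mass $1/(3K)$, so

$$\sum_{k\in I}e_k^2\le300K\varepsilon^2\le S/16 .$$

By convexity and (3), $L_K(\widehat\alpha)\le L_K(0)+\nabla L_K(\widehat\alpha)\cdot\widehat\alpha\le(1+D)L_K(0)$. Thus $\|r\|^2\le100(1+D)K\bar L^2$, and the choice of $\Gamma$ gives $\|r\|\,\|v\|\le\sigma^2K/6400\le S/4$. By the Cauchy–Schwarz inequality,

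$$-\frac K2\nabla L_K(\widehat\alpha)\cdot a=\sum_lr_lf_a(x_l)=S-\sum_{k\in I}\eta_ke_k+r\cdot v\ge\frac S2 .$$

It follows that $\|\nabla L_K(\widehat\alpha)\|\ge\sigma\sqrt{\rho_*}/(1600\sqrt{200K})$. Using (3) again,

$$\sqrt{\rho_*}\,\|\widehat\alpha\|\le160000\sqrt{200}\;D\bar L^2\sqrt K/\sigma .$$

The failure probabilities add up to at most $0.05$, which proves (9).

*Step 5: the rectangle.* Using one common $\varphi$, run the experiment once for each $f$ of positive mass, and call the output $\widehat\alpha_f$. Let $\mathcal F'=\{f:N_{\rho_*}(\widehat\alpha_f)\le b_0\}$. Set $G(f,x)=f_{\widehat\alpha_f}(x)$ on $\mathcal F'\times\mathcal X'$ and $G=0$ elsewhere. Evaluation at any $x\in\mathcal X'$ has norm at most $1$ for $N_{\rho_*}$, so $\gamma_2(G)\le b_0$.

The complement of the rectangle has expected mass at most $0.1$. Since $\mu_f\le3P$, the error on the rectangle has expectation at most $3\varepsilon^2$. By Markov's inequality, the two required bounds fail with probabilities at most $0.4$ and $0.5$. Some realization satisfies both. □

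**Proof of Theorem 1:** We may assume $\varepsilon\le L$, since otherwise $B(3\varepsilon)=0$. We show by induction on $j$ that for every $\mu$ there is a matrix $G$ with

$$\gamma_2(G)^2\le(2^j-1)b_0^2,\qquad\mathbb E_\mu[G(f,x)-f(x)]^2\le8\varepsilon^2+4^{-j}L^2 .$$

For $j=0$ take $G=0$. For $j\ge1$, apply Lemma 1. The complement of its rectangle consists of $\mathcal F'\times(\mathcal X\setminus\mathcal X')$ and $(\mathcal F\setminus\mathcal F')\times\mathcal X$, of total mass at most $1/4$. Apply the induction hypothesis to $\mu$ conditioned on each of these that has positive mass, and restrict the resulting matrix to it. By (6), the sum of the three matrices has $\gamma_2^2\le b_0^2+2(2^{j-1}-1)b_0^2$. Its error is at most $6\varepsilon^2+\frac14(8\varepsilon^2+4^{1-j}L^2)$. This completes the induction.

Take $j=\lceil\log_2(L/\varepsilon)\rceil$. For every $\mu$, the compact convex set $\{G:\gamma_2(G)^2\le2Lb_0^2/\varepsilon\}$ contains a matrix with error at most $9\varepsilon^2$. The error is convex in $G$ and linear in $\mu$. By the minimax theorem, one matrix works for all $\mu$, hence at every entry. This is (5). □

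### 2.2 Sample sizes

Fix $L$, $\sigma$ and $D$, and let $\varepsilon\le\min\{L,\sigma/3000\}$. Theorem 1 and Proposition 2 give the following sample sizes for reaching $R_K\le\varepsilon^2$.

| Method | Number of samples |
|---|---|
| Any $D$-stationary method with $K\ge K_0$ | $\Omega(\varepsilon\,B(3\varepsilon)^2)$ are necessary |
| Ridge regression with suitable features | $O((1+B(\varepsilon/4)^2)/\varepsilon^4)$ suffice |
| CLSR with suitable features | the same suffice, up to a logarithm |

**Corollary 1** *Under (1), the following are equivalent.*

1. *There are stationary kernel methods with $R_K\to0$, where the law of $\varphi$ and the value of $D$ may depend on $K$.*
2. *$B(\varepsilon)<\infty$ for every $\varepsilon>0$.*
3. *Ridge regression with one fixed bounded feature map has $R_K\to0$.*

*When they hold, CLSR with one fixed feature map also has $R_K\to0$.*

**Proof:** Theorem 1 gives $1\Rightarrow2$, and Proposition 1 gives $3\Rightarrow1$. Assume 2, and let $\varphi^{(j)}$, of norm at most $1$, realize $B(2^{-j})$. The infimum is attained by the compactness argument above. The map

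$$\varphi=\bigoplus_{j\ge1}\varphi^{(j)}/(2j) \tag{12}$$

has norm at most $1$. It approximates $\mathcal F$ within $2^{-j}$ with coefficients of norm at most $2jB(2^{-j})$. Now apply Proposition 2. □

Theorem 1 turns lower bounds on margin complexity into lower bounds on sample size.

**Corollary 2** *Assume (1), and fix $\sigma$, $D$ and $\varepsilon\le\min\{\sigma/3000,1/10\}$. There is $c>0$ such that any $D$-stationary kernel method with $K\ge K_0$ and $R_K\le\varepsilon^2$ satisfies the following.*

1. *For the functions $x\mapsto\prod_{i=1}^d\operatorname{sign}(x_i-\theta_i+\frac12)$, with $x,\theta\in\{1,\dots,m\}^d$, we have $K\ge c\,(\pi^{-1}\log m)^{2d}$.*
2. *For halfspaces on $\{0,1\}^d$, we have $K\ge c\,2^{\Omega(d)}$.*
3. *For any class with values in $\{-1,1\}$, $K$ is at least $c$ times its Littlestone dimension.*

*In particular, no such method exists for thresholds on the rationals of $[0,1]$, or for the monotone functions from that set to $[-1,1]$.*

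**Proof:** Let $G$ be within $3\varepsilon\le0.3$ of the class. In each case we bound $\gamma_2(G)$ from below.

For 1, we use the classical Hilbert matrix argument (compare [6]). The matrix $w_{\theta x}=1/(x-\theta+\frac12)$ has operator norm at most $\pi$, and $\sum_{\theta,x}|w_{\theta x}|\ge m\log m$. The signs of $w^{\otimes d}$ are the values of the class. Hence

$$0.7\,(m\log m)^d\le\langle w^{\otimes d},G\rangle\le(\pi m)^d\gamma_2(G).$$

For 2, Sherstov [18] constructs a matrix $H(u,x)=\operatorname{sign}(w_0+\sum_iw_iu_ix_i)$, with $u,x\in\{0,1\}^d$, whose discrepancy is $\Delta=2^{-\Omega(d)}$. That is, for some probability $\mu$, the sum of $\mu H$ over every rectangle is at most $\Delta$ in absolute value. The rows of $H$ are halfspaces. Grothendieck's inequality gives $0.7\le\sum\mu HG\le8\Delta\,\gamma_2(G)$.

For 3, the perceptron run on a factorization of $G$ makes at most $(\gamma_2(G)/0.7)^2$ mistakes, and this bounds the Littlestone dimension.

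The last claim follows from 1 with $d=1$ and $m\to\infty$. □

The power of $\log m$ in the first bound is exact. A half-line is a disjoint union of $O(\log m)$ dyadic intervals, and each point lies in $O(\log m)$ dyadic intervals. Taking tensor products gives $B(0)\le(C\log m)^d$ for $m\ge2$. For fixed $d$ and $\varepsilon$, ridge regression therefore needs only $O(\log^{2d}m)$ samples.

## 3 Rates of convergence

The bounds of Section 2.2 differ by a power of $\varepsilon$. For a fixed kernel and spectral estimators we can determine the exponent of the rate.

**Theorem 2** *Assume (1), let $0<\beta\le1/2$, and let $\varphi$ be deterministic and independent of $K$. Suppose that for every $K$ some spectral estimator on $\varphi$ has $R_K\le AK^{-\beta}$. Its parameters $(q,\lambda)$ may depend on $K$, $f^*$, $P$ and the inputs, but not on the noise. Then for $0<\varepsilon\le L$,*

$$B(\varepsilon)\le\begin{cases}C\,\varepsilon^{2-1/\beta}&\text{if }\beta<1/2,\\ C\log^2(2L/\varepsilon)&\text{if }\beta=1/2,\end{cases} \tag{13}$$

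*where $C$ depends only on $A,\beta,L,\sigma$. Conversely, (13) implies that ridge regression and CLSR, with one fixed feature map, both have $R_K\le K^{-\beta}(\log K)^{O(1)}$.*

The assumption allows oracle tuning, in which $(q,\lambda)$ minimizes the expected risk given the inputs. In the proof we again take $\mathcal F$ and $\mathcal X$ finite, so that the feature space is finite-dimensional.

### 3.1 One sample size

Let $t_n$ be the maximum over $P$ of the $n$-th largest eigenvalue of $\Sigma_P$, taken as $0$ beyond the dimension. Let $P_n$ attain this maximum. The next lemma uses the determinant argument of optimal design [12].

**Lemma 2** *For every $n$ there are points $s_1,\dots,s_{4n}$ such that, for all $x$ and $\alpha$,*

$$f_\alpha(x)^2\le\sum_{i=1}^{4n}f_\alpha(s_i)^2+8nt_n\|\alpha\|^2. \tag{14}$$

*Moreover, $mt_m\le16nt_n$ for all $m\ge n$.*

**Proof:** Fix $\rho>8nt_n$. Choose the points to maximize $\det(Q+\rho I)$, where $Q=\sum_i\varphi(s_i)\varphi(s_i)^T$. The matrix $Q$ has rank at most $4n$, and its $n$-th eigenvalue is at most $4nt_n<\rho/2$. Hence $\operatorname{tr}Q(Q+\rho I)^{-1}\le n+3n/3=2n$, and some $i$ has $\varphi(s_i)^T(Q+\rho I)^{-1}\varphi(s_i)\le1/2$.

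Let $Q'$ be $Q$ with this term removed. Then $\varphi(s_i)^T(Q'+\rho I)^{-1}\varphi(s_i)\le1$. Replacing $s_i$ by $x$ cannot increase the determinant, so the same inequality holds for every $x$. Thus $\varphi(x)\varphi(x)^T\preceq Q+\rho I$. There are finitely many tuples, so letting $\rho\downarrow8nt_n$ gives (14).

By (14), every $\varphi(x)$ is within squared distance $8nt_n$ of the span of the $\varphi(s_i)$. Hence $(m-4n)t_m\le8nt_n$, which gives the last claim for $m\ge8n$. For $m<8n$, use $t_m\le t_n$. □

**Lemma 3** *Under the assumptions of Theorem 2, put $R=AK^{-\beta}$ and $n=\lceil13000RK/\sigma^2\rceil$. Let $K$ be large enough that $K\ge4800n$ and $4ne^{-K/(96n)}\le0.1$. If $f\in\mathcal F$ and $\|f-f_{\alpha'}\|_\infty\le\varepsilon'$, then some $\alpha$ satisfies*

$$\|f-f_\alpha\|_\infty^2\le30R,\qquad\sqrt{t_n}\,\|\alpha\|\le\sqrt{t_n}\,\|\alpha'\|+7\varepsilon' .$$

**Proof:** By the minimax theorem, it suffices to find, for each probability $\mu$ on $\mathcal X$, a vector $\alpha$ that satisfies the norm bound and $\|f-f_\alpha\|_\mu^2\le30R$.

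Let $P$ be the equal mixture of $\mu$, $P_n$ and the uniform law on $s_1,\dots,s_{4n}$, and write $\Sigma=\Sigma_P$. Run the estimator on $(f,P)$, and let $\alpha$ be the mean of $\widehat\alpha$ given the inputs. By (1), the noise variance is at least $\sigma^2/8$. The bias–variance decomposition and Markov's inequality show that, with probability at least $0.9$,

$$\|f-f_\alpha\|_P^2+\frac{\sigma^2}{8K}\operatorname{tr}\big(\Sigma\,q(\widehat\Sigma)^2\widehat\Sigma^\dagger\big)\le10R. \tag{15}$$

This gives the bound on $\|f-f_\alpha\|_\mu$. Writing $f=f_{\alpha'}+(f-f_{\alpha'})$ and using (4), we also get $\|\alpha\|\le\|\alpha'\|+\varepsilon'/\sqrt\lambda$. If $t_n=0$ we are done. Otherwise it suffices to find a sample for which (15) holds and $\lambda\ge t_n/48$.

Since $\Sigma\succeq\Sigma_{P_n}/3$, there are $u_1,\dots,u_n$ with $u_i^T\Sigma u_j=\delta_{ij}$ and $\|u_j\|^2\le3/t_n$. Let $\Lambda=Q+8nt_nI$, so that $\varphi(x)^T\Lambda^{-1}\varphi(x)\le1$ by (14). Each of the following holds with probability at least $0.9$:

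$$\sum_ju_j^T\widehat\Sigma u_j\le10n,\qquad\sum_j\|\Lambda^{-1/2}(\Sigma-\widehat\Sigma)u_j\|^2\le\frac{10n}K,\qquad Q\preceq24n\widehat\Sigma .$$

The first two follow from Markov's inequality, as their summands have expectations at most $1$ and $1/K$. For the third, Chernoff's bound shows that each of the $4n$ points is drawn at least $K/(24n)$ times. Fix a sample for which these three bounds and (15) hold.

Suppose that $\lambda<t_n/48$. Let $\Pi$ project onto the eigenvectors of $\widehat\Sigma$ with eigenvalue at least $t_n/12$. By (4), $q\ge1/2$ at these eigenvalues. So (15) gives

$$V\overset{\rm def}=\operatorname{tr}(\Sigma\Pi\widehat\Sigma^\dagger)\le320RK/\sigma^2<n/40 .$$

Put $w_j=(I-\Pi)u_j$. Then $u_j^T\widehat\Sigma w_j=w_j^T\widehat\Sigma w_j\le1/4$, and $w_j^T\Lambda w_j\le6n+24n=30n$. We decompose

$$n=\sum_ju_j^T\Sigma\Pi u_j+\sum_ju_j^T\widehat\Sigma w_j+\sum_ju_j^T(\Sigma-\widehat\Sigma)w_j .$$

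The vectors $\Sigma^{1/2}u_j$ are orthonormal, so by the Cauchy–Schwarz inequality the first sum is at most $(V\sum_ju_j^T\widehat\Sigma u_j)^{1/2}<n/2$. The second is at most $n/4$. The third is at most $(10n/K)^{1/2}(30n^2)^{1/2}\le n/4$. This is a contradiction. □

### 3.2 All sample sizes

**Proof of Theorem 2:** Let $K_j=2^{j-1}K_1$, with $K_1$ large enough that Lemma 3 applies for all $j\ge1$. Let $n_j$ be the corresponding value of $n$, and set $\varepsilon_j^2=30AK_j^{-\beta}$ and $\varepsilon_0=L$. With constants depending only on $A,\beta,L,\sigma$, we have $\varepsilon_{j-1}\sqrt{n_j}=O(K_j^{1/2-\beta})$.

For each $f$, start from $\alpha_0=0$ and apply Lemma 3 repeatedly. This gives vectors $\alpha_j$ with $\|f-f_{\alpha_j}\|_\infty\le\varepsilon_j$. Put $b_J=\sum_{j\le J}K_j^{1/2-\beta}$. Summing the norm increments and using $n_Jt_{n_J}\le16n_jt_{n_j}$, we obtain

$$\sqrt{n_Jt_{n_J}}\,\max\{\|\alpha_J\|,\|\alpha_{J-1}\|\}\le28\sum_{j\le J}\varepsilon_{j-1}\sqrt{n_j}=O(b_J).$$

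Now apply (14), with $n=n_J$, to $\alpha_J-\alpha_{J-1}$. Its right-hand side is a squared Hilbert seminorm that does not depend on $f$. Its value is at most $4n_J(\varepsilon_J+\varepsilon_{J-1})^2+O(b_J^2)=O(b_J^2)$. Thus the matrix with rows $f_{\alpha_J}-f_{\alpha_{J-1}}$ has $\gamma_2$ norm $O(b_J)$.

By the triangle inequality, $B(\varepsilon_J)=O(\sum_{j\le J}b_j)$. This is $O(K_J^{1/2-\beta})$ if $\beta<1/2$, and $O(J^2)$ if $\beta=1/2$. Since $K_J\asymp\varepsilon_J^{-2/\beta}$ and $B$ is nonincreasing, (13) follows.

For the converse, use the map (12). At accuracy $K^{-\beta/2}$, its coefficients have norm at most $b=K^{1/2-\beta}(\log K)^{O(1)}$. Apply Proposition 2, with $M=\lceil K^{1-\beta}\rceil$ for CLSR. □

## 4 Discussion

### 4.1 The role of the assumptions

Neither the noise nor condition (3) can be removed from Theorem 1 (proof in Appendix B).

**Proposition 3** *Consider thresholds on the rationals of $[0,1]$, and the kernel $\kappa(x,x')=1+\min\{x,x'\}$. Without noise, minimum-norm interpolation has $R_K\le12/(K+1)$. With noise, truncated least squares on the span of about $\sqrt K$ functions $\kappa(x_k,\cdot)$, fitted on the remaining data, has $R_K=O(\log K/\sqrt K)$.*

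The second estimator is an unpenalized Nyström method [17]. Thus a subspace chosen from the inputs learns a class that no stationary kernel method learns. The proof also shows that, for each fixed $P$, a random subspace of dimension $O(1/\varepsilon^2)$ approximates every threshold with mean squared error $\varepsilon^2$. Dimension bounds for a fixed distribution therefore cannot give our lower bound for thresholds.

Theorem 1 does not cover feature maps selected from the data, for example through a tuned bandwidth. It also does not cover methods that truncate a stationary predictor afterwards, or guarantees stated only for the classification error.

### 4.2 Comparison with other penalties

Maillard and Munos compare CLSR with the LASSO. Here the LASSO escapes the lower bound. With the thresholds themselves as features, least squares over the unit $\ell_1$ ball learns them at rate $O(K^{-1/2})$, by the standard Rademacher bound for convex hulls of VC classes. No exponent $1<p<\infty$ can do this (proof in Appendix C).

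**Proposition 4** *Let $1<p<\infty$, with conjugate exponent $p'$. Consider a method that draws $\varphi:\mathcal X\to\ell_{p'}$ as in Section 1 and returns $\widehat\alpha\in\ell_p$ with $\|\widehat\alpha\|_p\|\nabla L_K(\widehat\alpha)\|_{p'}\le DL_K(0)$. Assume (1), $K\ge K_0$ and $\varepsilon\le\min\{\sigma/3000,1/10\}$. If $R_K\le\varepsilon^2$ for thresholds on $m$ points, then $K\ge c\log m$, where $c>0$ depends only on $p,\sigma,D$.*

A minimizer of $L_K(\alpha)+\lambda\|\alpha\|_p^p$ satisfies this condition with $D=p$, for any choice of $\lambda$. Indeed, the product of the two norms equals $p\lambda\|\widehat\alpha\|_p^p$, which is at most $pL_K(0)$.

## 5 Conclusion

The factor in the analysis of CLSR is a property of the learning problem. For noisy regression under arbitrary input distributions, its best value decides whether any stationary kernel method can learn a class. For a fixed kernel and spectral estimators tuned independently of the noise, it also decides which rates up to $K^{-1/2}$ can be reached, up to logarithms. In both cases, compression of suitable features does as well as regularization in the initial domain.

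It remains open whether Theorem 2 extends to random kernels and to tuning that depends on the labels.

## A Proof of Proposition 2

**Proof:** Let $W$ have $M$ rows and independent $\mathcal N(0,1/M)$ entries. The variable $W\alpha\cdot W\varphi(x)$ has mean $f_\alpha(x)$ and variance $(\|\alpha\|^2\|\varphi(x)\|^2+f_\alpha(x)^2)/M\le2b^2/M$. So the expected squared distance from $f^*$ to the span of the compressed features is at most $\varepsilon^2+2b^2/M$.

By [7, Theorem 11.3], truncated least squares on a space $\mathcal G$ of dimension at most $M$ has expected excess risk at most

$$c'\max\{\sigma^2,L^2\}\frac{M(1+\log K)}K+8\inf_{g\in\mathcal G}\|g-f^*\|_P^2. \tag{16}$$

This gives the first claim.

For ridge regression, put $\tau=K\lambda\ge1$. Fit $K+1$ samples by minimizing the sum of squares plus $\tau\|\cdot\|^2$. By the Sherman–Morrison formula, each leave-one-out residual is at most $1+1/\tau$ times the fitted residual in absolute value. Write $s^2=\mathbb E\eta_1^2\le\sigma^2$. By exchangeability and comparison with $\alpha$,

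$$s^2+\mathbb E\|\widehat f-f^*\|_P^2\le(1+1/\tau)^2\big(s^2+\varepsilon^2+\tau b^2/K\big).$$

The excess risk is therefore at most $3\sigma^2/\tau+4\varepsilon^2+4\tau b^2/K$. Substituting the value of $\tau$ gives the claim. □

## B Proof of Proposition 3

**Proof:** Interpolate a threshold at $M$ sampled points, within the span of the corresponding functions $\kappa(x_k,\cdot)$. The interpolant is linear between consecutive points, constant after the last one, and proportional to $1+x$ before the first one. In particular it is bounded by $1$.

It can be wrong at a fresh point only if, among all $M+1$ points, that point is the unique smallest one, or the unique closest one to the threshold on its side. By exchangeability this has probability at most $3/(M+1)$. The expected squared error is thus at most $12/(M+1)$.

Taking $M=K$ gives the first claim. For the second, take $M=\lceil\sqrt K\rceil$ and apply (16) to the remaining data. □

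## C Proof of Proposition 4

**Proof:** Repeat the proof of Lemma 1 with the $\ell_p$ norm. The Euclidean structure was used twice: to bound $\mathbb E\|a\|^2$, and to conclude that $\gamma_2(G)\le b_0$. For the first use, the triangle inequality now gives $\mathbb E\|a\|_p^2\le2\sigma^2K^2/\rho_*$. We therefore obtain a rectangle with the same mass and error bounds, on which $N_{\rho_*}(\widehat\alpha_f)\le\sqrt K\,b_0$.

For the second use, apply the Hahn–Banach theorem in $L_2(\nu)\oplus\ell_p$. Indexing thresholds by $\theta$, we get

$$G(\theta,x)=\langle u_\theta,v_x\rangle_{L_2(\nu)}+u'_\theta\cdot v'_x ,$$

where $\|u_\theta\|_\nu,\|u'_\theta\|_p\le\sqrt K\,b_0$ and $\|v_x\|_\nu,\|v'_x\|_{p'}\le1$.

Take $\mu$ proportional to $|w_{\theta x}|$, with $w$ as in Corollary 2. The mass and error bounds give

$$\langle w,G\rangle\ge\Big(\frac34-\sqrt6\,\varepsilon\Big)\sum_{\theta,x}|w_{\theta x}|\ge\frac12m\log m .$$

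By Riesz's theorem on the discrete Hilbert transform [16], the norm of $w$ on $\ell_p$ is at most a constant $C_p$ independent of $m$. Applying this to each coordinate and then using Hölder's inequality gives $\langle w,G\rangle\le(\pi+C_p)\,m\sqrt K\,b_0$. Since $b_0=O(\sqrt K)$, we conclude that $K\ge c\log m$. □
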